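# On the Closest Averaged Hausdorff Archives for Connected Bi-objective and Smooth Multiobjective Pareto Fronts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\Delta_p$-indicator rates an archive of $m$ points by its averaged Hausdorff distance to the Pareto front. For a convex quarter circle and $p=2$, the best archive was found to be equally spaced and to lie slightly off the front. An analytic proof for all $m$, other shapes and a third objective were left open.

We settle these questions for all $p\ge1$, assuming that points dominated by the front are attainable; for more than two objectives the answer is asymptotic. For every connected bi-objective front and every $m$, the $\Delta_p$-optimal archives are exactly the $\mathsf{IGD}_p$-optimal archives, and they avoid the front if it is strictly convex. For fronts with $k$ objectives and a regular $C^2$ parametrization over a convex body, the same identity holds for large $m$, although it can fail for $k=3$ and $m=2$. The archive points then lie within $O(m^{-2/(k-1)})$ of the front. This order is exact if the mean curvature is positive somewhere, unless $k=2$ and $p=1$, where a logarithm is gained. For two and three objectives we determine the leading constant.

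**Keywords:** Multi-objective optimization · Averaged Hausdorff distance · Optimal archives · Mean curvature · Quantization

## 1 Introduction

A set-based multiobjective optimizer returns finitely many points in place of a Pareto front that is usually a continuum. Any indicator used to judge the result favors certain configurations, so its values are best understood once its optimal archives are known. For the hypervolume indicator this was studied in [1].

We consider the averaged Hausdorff distance $\Delta_p=\max(\mathsf{GD}_p,\mathsf{IGD}_p)$ of [2]. Its optimal archives lie on the front when the front is bi-objective and concave [3]. Rudolph, Schütze and Trautmann [4] treated the convex quarter circle with $p=2$ and obtained equally spaced points, none of them on the front. Their approach, which we adopt, is to minimize $\mathsf{IGD}_p$ and then to check that $\mathsf{GD}_p$ is the smaller term. They verified this for $m=1,2$ and numerically for larger sizes, where they also observed that $\mathsf{GD}_2$ decays like $m^{-2}$. They asked for an analytic proof, for nonsymmetric fronts, and for three objectives.

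Let $p\ge1$, and let all points dominated by the front be attainable. We prove the following.

1. For **every connected bi-objective front and every archive size**, the optimal archives of $\Delta_p$ and $\mathsf{IGD}_p$ coincide (Theorem 1). They are disjoint from every strictly convex front, and on the quarter circle the optimum is unique and equally spaced for every $p$ (Corollaries 1 and 2).
2. For **any number $k$ of objectives** and a smooth front (Definition 1), they coincide for large $m$, and their points lie within $O(m^{-2/(k-1)})$ of the front (Theorem 2). The restriction to large $m$ cannot be dropped (Sect. 5.4).
3. On smooth fronts the **mean curvature** decides whether the archive leaves the front. For $(k,p)\ne(2,1)$ and large $m$, positive mean curvature somewhere forces the order $m^{-2/(k-1)}$, and negative mean curvature somewhere puts a positive fraction of the points on the front (Theorem 3). We find the leading term of the distance for every point if $k=2$ and for all but $o(m)$ points if $k=3$ (Theorems 4 and 5).

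Minimizing $\mathsf{IGD}_p$ is a quantization problem [5], here with a one-sided constraint. The full circle with $p=2$ is solved in [6], and interval structure is known for center and medoid clusterings of finite bi-objective fronts [7,8]. The asymptotic optimal error on manifolds is known [9–11], as are the even spread of optimal points on a manifold [9] and their hexagonal arrangement on surfaces [12,13]. We use these ideas as tools. Our contribution is the comparison with $\mathsf{GD}_p$ and the position of the archive relative to the front.

Section 2 collects auxiliary results and Sect. 3 fixes the setting. Section 4 treats two objectives and all archive sizes, Sect. 5 treats smooth fronts, and Sect. 6 concludes.

## 2 Mathematical Preliminaries

Throughout, $1\le p<\infty$, the norm is Euclidean unless marked otherwise, $x'$ is the transpose of a vector $x$, and $a_+=\max(a,0)$.

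**Lemma 1.** *Let $a\le c<b$, and let $u\ge0$ be 1-Lipschitz on $[a,b]$ with finitely many zeros. Suppose that*
$$\sqrt2\,(u(c)+u(b))\ge b-c\qquad\text{and}\qquad \sqrt2\,u(s)\ge u(c)+c-s\quad(a\le s\le c).$$
*Then $(p+1)\int_a^b u^p\,ds>4\left(\frac{b-a}4\right)^{p+1}$.*

*Proof.* Choose $H_1\in[0,u(c)]$ and $H_2\in[0,u(b)]$ with $H_1+H_2=(b-c)/\sqrt2$, and put $H_0=H_1+c-a$. We have $u(s)\ge H_1-(s-c)$ on $[c,c+H_1]$ and $u(s)\ge H_2-(b-s)$ on $[b-H_2,b]$. These intervals are separated by a gap of positive length, so
$$(p+1)\int_a^bu^p\,ds>2^{-p/2}\big(H_0^{p+1}-H_1^{p+1}\big)+H_1^{p+1}+H_2^{p+1}.$$
On the other hand,
$$\frac{b-a}4=\frac{\sqrt2}4\cdot\frac{H_0}{\sqrt2}+\frac{2-\sqrt2}4\cdot\frac{H_1}{\sqrt2}+\frac12\cdot\frac{H_2}{\sqrt2}$$
is a convex combination. Jensen's inequality gives
$$4\Big(\frac{b-a}4\Big)^{p+1}\le2^{-p/2}\big(H_0^{p+1}-H_1^{p+1}\big)+2^{(1-p)/2}\big(H_1^{p+1}+H_2^{p+1}\big),$$
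and $2^{(1-p)/2}\le1$. □

Let $H$ be a regular hexagon of area one centered at the origin, and set $M_q=\int_H\|v\|^q\,dv$ for $q>-2$. We quote Zador's theorem in its Riemannian form [9], [10, Theorem 1.2]. Continuous metrics are covered by uniform approximation with smooth ones. The value for $d=2$ is due to Fejes Tóth [12].

**Lemma 2.** *There are constants $Q_{d,p}>0$, with $Q_{2,p}=M_p$, such that the following holds. Let $\mathbb R^d$ carry a continuous Riemannian metric, Euclidean outside a compact set, with distance $\varrho$ and volume $\mu$. For every compact convex $\Omega$ with nonempty interior,*
$$\inf_{|X|\le m}\int_\Omega\varrho(x,X)^p\,d\mu=(Q_{d,p}+o(1))\,\mu(\Omega)^{1+p/d}\,m^{-p/d}\qquad(m\to\infty).$$

The next lemma is a form of the inequality behind Fejes Tóth's theorem and Gruber's stability version of it [12,13]. We give a direct proof.

**Lemma 3.** *There are $\lambda,\gamma>0$ such that every convex polygon $P$ with $n$ sides and the origin in its interior satisfies*
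$$\delta(P):=\int_P\|v\|^p\,dv-M_p-\lambda(|P|-1)+\gamma(n-6)\ge0.$$
*Equality holds only for rotations of $H$.*

*Proof.* Let $r_0$ and $r_1$ be the inradius and circumradius of $H$, so that $r_0^2=3r_1^2/4$. The function
$$\Lambda(b)=\int_0^1\big((1-\tau^2)b^2+\tau^2r_1^2\big)^{p/2}d\tau$$
is strictly increasing. Put $\lambda=\Lambda(r_0)$. From $\tau<(3+\tau^2)/4<1$ on $[0,1)$ we get $2r_1^p/(p+2)<\lambda<r_1^p$.

Define $f(r)=\lambda r^2/2-r^{p+2}/(p+2)-\nu$, with $\nu$ chosen so that $f(r_1)=0$. Then $\nu>0$, the derivative $f'$ changes sign once, and $f$ is positive exactly on an interval $(r_-,r_1)$ with $r_->0$.

Let $K(b)=\int_{-\pi/2}^{\pi/2}f(b/\cos\theta)_+\,d\theta$. It vanishes for $b\ge r_1$, and for $0<b<r_1$,
$$K'(b)=2\int_{\max(b,r_-)}^{r_1}\frac{f'(r)}{\sqrt{r^2-b^2}}\,dr.$$
For $b\le r_-$ this is positive, because $f'$ has integral zero, is first positive and then negative, and the weight decreases. For $b\ge r_-$ the substitution $r^2=b^2+x^2$ gives $K'(b)=2\sqrt{r_1^2-b^2}\,(\lambda-\Lambda(b))$. Hence $r_0>r_-$, and $r_0$ is the only maximizer of $K$. Put $\gamma=K(r_0)$.

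If the lines of the sides of $P$ have distances $b_1,\dots,b_n$ from the origin, polar coordinates give
$$\lambda|P|-\int_P\|v\|^p\,dv-2\pi\nu\le\sum_jK(b_j)\le n\gamma.$$
Equality holds exactly if every side has distance $r_0$ and extends through the angle $\pi/6$ on either side of its perpendicular, that is, for rotations of $H$. Subtracting the equality for $H$ finishes the proof. □

## 3 Averaged Hausdorff Distance

All objectives are minimized. We write $x\le y$ and $x<y$ if the inequality holds in every coordinate.

**Definition 1.** *Let $F\subset\mathbb R^k$, $k\ge2$, contain no distinct points $x\le y$, and let $d=k-1$.*

(a) *$F$ is a* connected bi-objective front *if $k=2$ and $F$ is the graph of a continuous, strictly decreasing function on a nondegenerate compact interval. It is called convex, strictly convex or concave if this function is.*

(b) *$F$ is a* smooth front *if $F=\varphi(\Omega)$, where $\Omega\subset\mathbb R^d$ is compact and convex with nonempty interior and $\varphi$ is an injective $C^2$ immersion of a neighborhood of $\Omega$.*

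Let $\sigma$ be the length or surface measure on $F$, and let $A=\sigma(F)$. For $k=2$ we also write $L$ for $A$.

**Definition 2.** *An* archive *is a nonempty set $Y$ of at most $m$ points in $Z=F+[0,\infty)^k$. Put $u(x)=\operatorname{dist}(x,Y)$, $E(Y)=\int_Fu^p\,d\sigma$ and*
$$\mathsf{GD}_p=\Big(\frac1{|Y|}\sum_{y\in Y}\operatorname{dist}(y,F)^p\Big)^{1/p},\qquad \mathsf{IGD}_p=\Big(\frac{E(Y)}A\Big)^{1/p},\qquad\Delta_p=\max(\mathsf{GD}_p,\mathsf{IGD}_p).$$

The choice of $Z$ is our attainability assumption. If a smaller attainable set contains one archive that is optimal in $Z$, then all its optimal archives are optimal in $Z$, and our descriptions apply to them. For two objectives, (3) below shows that it suffices to contain $Z\cap\operatorname{conv}F$.

For $y_i\in Y$ we write
$$t_i=\operatorname{dist}(y_i,F),\qquad V_i=\{x\in F:\|x-y_i\|=u(x)\},\qquad w_i(x)=\|x-y_i\|^{p-2},$$
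and call $V_i$ the *cell* of $y_i$. The function $J_i(y)=\int_{V_i}\|x-y\|^p\,d\sigma$ is convex. It is continuously differentiable since $\sigma$ has no atoms, and
$$\nabla J_i(y_i)=-p\int_{V_i}w_i(x)\,(x-y_i)\,d\sigma.\tag{1}$$

**Lemma 4.**

(a) *$\mathsf{IGD}_p$-optimal archives exist. Each has exactly $m$ points, all in the bounding box of $F$. Every cell has positive measure, and $y_i$ minimizes $J_i$ over $Z$.*

(b) *If all of them satisfy $\mathsf{GD}_p\le\mathsf{IGD}_p$, then they are exactly the $\Delta_p$-optimal archives.*

*Proof.* (a) Clipping a point of $Z$ outside the bounding box to that box keeps it in $Z$ and brings it closer to every point of $F$. Existence follows by compactness. Adding a new point of $F$ strictly lowers $E$, so an optimum has $m$ points and no null cell, and it therefore lies in the box. Replacing $y_i$ by $y$ changes $E$ by at most $J_i(y)-J_i(y_i)$.

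(b) Every archive satisfies $\Delta_p\ge\mathsf{IGD}_p\ge\min\mathsf{IGD}_p$. Under the hypothesis, both inequalities are equalities exactly for the $\mathsf{IGD}_p$-optimal archives. □

## 4 Optimal Archives for Two Objectives

Let $F$ be a connected bi-objective front and let $Y$ be $\mathsf{IGD}_p$-optimal. We first determine the structure of the cells. This leads to a bound on $\mathsf{GD}_p$ and then to the optimal $\Delta_p$-archives.

Parametrize $F$ by arc length as $\varphi:[0,L]\to F$, with $\varphi_1$ increasing and $\varphi_2$ decreasing, and identify $s$ with $\varphi(s)$. Monotonicity gives
$$\|\varphi(s)-\varphi(\tilde s)\|\le|s-\tilde s|\le\|\varphi(s)-\varphi(\tilde s)\|_1\le\sqrt2\,\|\varphi(s)-\varphi(\tilde s)\|.\tag{2}$$
A point of $Z\setminus F$ in the bounding box is interior to $Z$. Hence (1) yields
$$y_i\notin F\quad\Longrightarrow\quad y_i=\frac{\int_{V_i}w_i(x)\,x\,d\sigma}{\int_{V_i}w_i(x)\,d\sigma}.\tag{3}$$

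### 4.1 Averaged Inverted Generational Distance

**Lemma 5.** *The cells are intervals with disjoint interiors, and no point of $Y$ dominates another.*

*Proof.* Let $I_i=[a_i,b_i]$ be the smallest interval containing $V_i$. Then
$$\varphi_2(a_i)\ge y_{i,2},\quad\text{and every $s$ with }\varphi(s)\le y_i\text{ is interior to $I_i$ relative to }[0,L].\tag{4}$$
If $y_i\in F$, this holds because $V_i$ contains a neighborhood of $y_i$ in $F$. Otherwise (3) gives $y_{i,1}<\varphi_1(b_i)$ and $y_{i,2}<\varphi_2(a_i)$, which imply (4).

*Step 1: an exchange.* There are no $i\ne j$ and $a\le c<b$ in $[0,L]$ such that

- $V_i\cup V_j\subset[a,b]$,
- $c$ and $b$ lie in a common cell, and
- $\sqrt2\,u(s)\ge u(c)+c-s$ on $[a,c]$.

Otherwise (2) and the triangle inequality give $\sqrt2(u(c)+u(b))\ge b-c$, so Lemma 1 applies. Replace $y_i,y_j$ by $\varphi(\frac{3a+b}4)$ and $\varphi(\frac{a+3b}4)$. The new integral over $[a,b]$ is at most $\frac4{p+1}(\frac{b-a}4)^{p+1}$, and $u$ does not increase elsewhere. This contradicts optimality.

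The case $a=c$ shows that no $I_i$ contains another. We may therefore number the points so that $a_1<\dots<a_m$ and $b_1<\dots<b_m$.

*Step 2: overlaps force dominance.* Suppose that $i<j$ and $a_j<b_i$. The function
$$\|\varphi(s)-y_i\|^2-\|\varphi(s)-y_j\|^2=2\varphi(s)'(y_j-y_i)+\text{const}$$
is nonpositive at $a_i$ and $b_i$ and nonnegative at $a_j$. It is thus not strictly monotone, which forces $y_i<y_j$ or $y_j<y_i$. By (4), two archive points with a common lower bound in $Z$ have overlapping intervals. So they too are comparable under $<$.

*Step 3: no two points are comparable under $<$.* Suppose otherwise. Choose $y_j$ maximal under $<$ among the points that lie above another point of $Y$. Interchanging the objectives if necessary, we may assume that $y_i<y_j$ for some $i<j$. Take the least such $i$.

No $I_l$ with $l<i$ overlaps $I_i$. Indeed, $y_l$ would be comparable to $y_i$. If $y_l<y_i$, then $y_l<y_j$. If $y_i<y_l$, then $y_l$ and $y_j$ have a common lower bound, and maximality again gives $y_l<y_j$. Both cases contradict the choice of $i$.

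Consequently $[a_i,c]\subset V_i$ for $c=a_{i+1}\le a_j$. Pick $s_0$ with $\varphi(s_0)\le y_i$. Applying (4) to $y_j$ gives $c\le s_0$ and
$$\varphi_1(c)\le\varphi_1(s_0)\le y_{i,1},\qquad\varphi_2(c)\ge\varphi_2(a_j)\ge y_{j,2}>y_{i,2}.$$
For $s\in[a_i,c]$ it follows that
$$\sqrt2\,u(s)\ge\|\varphi(s)-y_i\|_1=\|\varphi(s)-\varphi(c)\|_1+\|\varphi(c)-y_i\|_1\ge c-s+u(c).$$
This contradicts Step 1 for the pair $i,i+1$ with $a=a_i$ and $b=b_{i+1}$.

By Steps 2 and 3, no point dominates another and the $I_i$ have disjoint interiors. The cells are closed and cover $[0,L]$, so $V_i=I_i$. □

### 4.2 Averaged Generational Distance

We compare the two distributions of distances at every level.

**Lemma 6.** *For every $\rho>0$,*
$$\frac{|\{i:t_i>\rho\}|}m\le\frac{\sigma\{u>\rho\}}L.\tag{5}$$
*Moreover, $\mathsf{GD}_p<\mathsf{IGD}_p$.*

*Proof.* Let $\ell_i=\sigma(V_i)$. If $t_i>0$, the direction of $\varphi(s)-y_i$ turns with speed at most $1/t_i$. By (3), the arc $V_i$ lies in no open half-plane with $y_i$ on its boundary. Therefore
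$$\ell_i\ge\pi t_i\ge2\sqrt2\,t_i.$$

Let $n=|\{i:t_i\le\rho\}|$. By (2), a disc of radius $\rho$ contains at most length $2\sqrt2\rho$ of $F$. Also $u>\rho$ on each cell with $t_i>\rho$. Hence
$$\sigma\{u\le\rho\}\le2\sqrt2\rho\,n,\qquad\sigma\{u>\rho\}\ge2\sqrt2\rho\,(m-n).$$
Thus $n\,\sigma\{u>\rho\}\ge(m-n)\,\sigma\{u\le\rho\}$, which is (5).

Since $\pi t_i\le\ell_i\le2\sqrt2\max u$, we have $\max_it_i<\max u$, and (5) is strict between these two values. Integrating against $p\rho^{p-1}d\rho$ gives the second claim. □

### 4.3 Optimal Averaged Hausdorff Archives

Lemmas 4, 5 and 6 prove our first main result.

**Theorem 1.** *For every connected bi-objective front, every $p\ge1$ and every $m\ge1$, an archive in $Z$ is $\Delta_p$-optimal if and only if it is $\mathsf{IGD}_p$-optimal. Each such archive consists of $m$ mutually nondominated points and satisfies $\mathsf{GD}_p<\mathsf{IGD}_p$.*

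For a concave front $Z\cap\operatorname{conv}F=F$, so (3) recovers the result of [3] that optimal archives lie on the front. Convex fronts behave as follows, with no assumption of smoothness or symmetry.

**Corollary 1.** *Let $Y$ be $\Delta_p$-optimal for a convex connected bi-objective front. Then $\sum_i\sqrt{t_i}\le\sqrt{L/2}$. In particular, all but at most $\varepsilon m$ points lie within $L/(2\varepsilon^2m^2)$ of $F$. If $F$ is strictly convex, then $Y\cap F=\emptyset$.*

*Proof.* Let $\theta_i$ be the angle through which the tangent turns in the interior of $V_i$, so that $\sum\theta_i\le\pi/2$. Over an axis in the middle tangent direction, $V_i$ is a convex graph with slopes bounded by $\tan(\theta_i/2)$ in absolute value. The gap between this graph and its chord is at most $\frac12\ell_i\tan(\theta_i/2)\le\ell_i\theta_i/\pi$. By (3), $t_i\le\ell_i\theta_i/\pi$, and the Cauchy–Schwarz inequality gives the first claim.

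Suppose that $F$ is strictly convex and $y_i\in F$. A supporting line at $y_i$ has a normal $N\ge0$ with $(x-y_i)'N>0$ for all $x\in F\setminus\{y_i\}$. By (1), moving $y_i$ in the feasible direction $N$ lowers $J_i$, a contradiction. □

**Corollary 2.** *Let $F=\{(1-\cos\omega,1-\sin\omega)':0\le\omega\le\pi/2\}$. For all $p\ge1$ and $m\ge1$, the unique $\Delta_p$-optimal archive is*
$$y_i=\big(1-z\cos((2i-1)a),\ 1-z\sin((2i-1)a)\big)',\qquad a=\frac\pi{4m},\quad i=1,\dots,m,$$
*where $z\in(\cos a,1)$ is the unique solution of*
$$\int_0^a(1+z^2-2z\cos\omega)^{(p-2)/2}(z-\cos\omega)\,d\omega=0.\tag{6}$$

*Proof.* Consider a cell of any half-angle $a\le\pi/4$. By Corollary 1 and (3), its archive point is the unconstrained minimizer of $J_i$. This function is strictly convex, also for $p=1$, since a line meets the arc in a null set. So the point lies on the axis of symmetry of the cell, at the distance $z=z(a)$ from $(1,1)'$ given by (6).

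Neighboring archive points are equidistant from the common endpoint of their cells. It thus suffices to show that the distance $\rho(a)$ from the point to the ends of its cell increases strictly with $a$. Put
$$g=z-\cos\omega,\quad D^2=g^2+\sin^2\omega,\quad\Psi=D^{p-2}+(p-2)D^{p-4}g^2,\quad\Phi=\frac{D^{p-2}g^2}{z\sin\omega}.$$
Here $\Psi>0$ for $\omega>0$. Implicit differentiation of (6) gives $dz/da=-D(a)^{p-2}g(a)/\int_0^a\Psi\,d\omega$. Hence
$$\frac12\frac{d\rho^2}{da}=z\sin a+g(a)\frac{dz}{da}=z\sin a\,\Big(1-\frac{\Phi(a)}{\int_0^a\Psi\,d\omega}\Big).$$
Now $\Phi$ vanishes at $\omega_0=\arccos z$, and on $[\omega_0,a]$ we have
$$\frac{\partial\Phi}{\partial\omega}\le(p-2)D^{p-4}g^2+\frac{2g}zD^{p-2}<\Psi,$$
because $2g/z\le2(1-\cos a)<1$. Thus $\Phi(a)<\int_0^a\Psi\,d\omega$, as required. □

For $p=2$ we get $z=(\sin a)/a$, $\mathsf{GD}_2=1-z$ and $\mathsf{IGD}_2=\sqrt{1-z^2}$. This proves the relation between the two values that was observed numerically in [4].

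## 5 Optimal Archives for Smooth Fronts

Now let $F$ be a smooth front with $k=d+1$ objectives, and put $F^\circ=\varphi(\operatorname{int}\Omega)$. No tangent vector at a point of $F^\circ$ has all entries positive, since otherwise $F$ would contain a dominated point. Hence $F$ has a $C^1$ unit normal field $N\ge0$.

For $q,x\in F$ write $x-q=v+\eta N(q)$ with $v$ tangent at $q$. The shape operator $S$ and the *mean curvature* $\kappa$ are given by
$$\eta=\tfrac12\,v'S(q)\,v+o(\|v\|^2),\qquad\kappa=\tfrac1d\operatorname{tr}S,\tag{7}$$
where the error is uniform as $\|x-q\|\to0$. Convex fronts have positive semidefinite $S$.

Let $Y$ be $\mathsf{IGD}_p$-optimal, let $m$ be large, and set
$$h=(A/m)^{1/d}.$$
Let $q_i$ be a point of $F$ nearest to $y_i$. In integrals over $V_i$, the coordinates $v,\eta$ refer to $q_i$. Positive constants $c,C$ may change from line to line. They and all error terms are uniform in $i$ and $Y$, and the constants do not depend on $m$.

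### 5.1 Reduction to the Inverted Generational Distance

Since $\varphi$ is bi-Lipschitz on $\Omega$, a ball of radius $\rho$ meets $F$ in measure at most $C\rho^d$. The measure is at least $c\rho^d$ if the center lies in $F$ and $\rho$ is bounded.

We also need an inequality familiar from sets of positive reach [14]. Let $q=\varphi(\omega_0)$ be nearest to $z\in\mathbb R^k$, at distance $t$. As $\Omega$ is convex, $(z-q)'D\varphi(\omega_0)(\omega-\omega_0)\le0$ for all $\omega\in\Omega$. Taylor's formula gives $(z-q)'(x-q)\le Ct\|x-q\|^2$ on $F$, and so
$$\|x-z\|^2\ge(1-Ct)\,\|x-q\|^2+t^2\qquad(x\in F).\tag{8}$$

The first two assertions below adapt Gruber's result [9] on the even spread of optimal points.

**Lemma 7.** *We have $ch\le\mathsf{IGD}_p\le\max u\le Ch$, $\ \|y_i-y_j\|\ge ch$ for $i\ne j$, and $t_i\le Ch^2$.*

*Proof.* Any $m$ balls of radius $ch$ cover at most half of $F$, while suitable $m$ balls of radius $Ch$ centered in $F$ cover all of it. So $ch\le\mathsf{IGD}_p\le Ch$.

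Let $R=\max u=u(x^*)$. After deleting any archive point, adding $x^*$ lowers the distance on $F\cap B(x^*,R/4)$ from at least $3R/4$ to at most $R/4$. By optimality,
$$E(Y\setminus\{y_i\})-E(Y)\ge cR^{d+p}\quad\text{for all }i.\tag{9}$$

Break ties to obtain a partition of $F$ into sets $\tilde V_i\subset V_i$. At least $m/2$ indices satisfy both $\sigma(\tilde V_i)\le4A/m$ and $\int_{\tilde V_i}u^p\,d\sigma\le4E(Y)/m$. By packing, two of them satisfy $\|q_i-q_j\|\le Ch$, say with $t_j\le t_i$. On $\tilde V_i$ we then have $\|x-y_j\|\le3u(x)+Ch$. Deleting $y_i$ therefore costs at most $Ch^{d+p}$, and (9) gives $R\le Ch$.

If $\|y_i-y_j\|=s\le h$ for some pair, deleting $y_i$ costs at most $Ch^{d+p-1}s$. So (9) gives $s\ge ch$.

Finally, $\|x-q_i\|\le2R$ on $V_i$. If $t_i>4CR^2$ with $C$ from (8), then $q_i$ is strictly closer than $y_i$ to all of $V_i$. This contradicts Lemma 4(a). □

It follows that the $q_i$ are $ch$-separated and that
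$$F\cap B(q_i,ch)\subset V_i\subset B(q_i,Ch).\tag{10}$$
If $x\in V_i\cap V_j$, then $y_i-y_j$ has length at least $ch$ and normal component $O(h^2)$ at $x$. The bisecting hyperplane is thus transversal to $F$, and cells overlap only in null sets.

The next lemma says that the cells are isotropic on average. The idea of testing optimality with volume-preserving linear maps comes from the work of Zamir and Feder on lattice quantizers [15].

**Lemma 8.** *We have $E(Y)=(Q_{d,p}+o(1))Ah^p$. For every continuous field $G$ of symmetric, trace-free operators on the tangent spaces of $F$,*
$$\sum_i\int_{V_i}\|v\|^{p-2}\,v'G(q_i)\,v\,d\sigma=o(h^p).$$

*Proof.* Pull the Euclidean metric back by $\varphi$ near $\Omega$ and extend it to $\mathbb R^d$. Take asymptotically optimal sets from Lemma 2 and drop unused points. Their covering radii tend to zero, so the remaining points approach $\Omega$. Map them by $\varphi$ and then to nearest points of $F$. By (8), the relevant distances grow by a factor of at most $1+o(1)$. Hence
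$$E(Y)\le(Q_{d,p}+o(1))Ah^p.$$
By Lemma 7, also $E(Y)=\sum_i\int_{V_i}\|v\|^p\,d\sigma+o(h^p)$.

Fix $\varepsilon\in[-1,1]$. The metric $v'e^{\varepsilon G}v$ on $F$ has volume measure $\sigma$, since $\det e^{\varepsilon G}=1$. Pull it back and extend it as well. Following a segment in $\Omega$ shows that the distance from $q_i$ to $x\in V_i$ is at most $(1+o(1))(v'e^{\varepsilon G(q_i)}v)^{1/2}$. Lemma 2 gives
$$\sum_i\int_{V_i}\big(v'e^{\varepsilon G(q_i)}v\big)^{p/2}d\sigma\ge(Q_{d,p}-o(1))Ah^p.$$
The case $\varepsilon=0$ proves the first claim. Denote the sum in the second claim by $h^pX$. Expanding in $\varepsilon$ gives $\frac p2\varepsilon X\ge-C\varepsilon^2-o(1)$. Using both signs of $\varepsilon$ yields $\limsup|X|\le C|\varepsilon|$, so $X\to0$. □

By Lemma 7, $\mathsf{GD}_p\le Ch^2<ch\le\mathsf{IGD}_p$ for large $m$. Together with Lemmas 4 and 8 this proves the following.

**Theorem 2.** *For every smooth front with $k\ge2$ objectives and every $p\ge1$ there is $m_0$ such that the $\Delta_p$-optimal and $\mathsf{IGD}_p$-optimal archives in $Z$ coincide for $m\ge m_0$. They satisfy*
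$$\max_it_i\le Cm^{-2/(k-1)},\qquad\Delta_p=\big(Q_{d,p}^{1/p}+o(1)\big)\,h.$$

### 5.2 The Role of the Mean Curvature

**Lemma 9.** *Let $q_i\in F^\circ$. Then $y_i=q_i+t_iN(q_i)$ and*
$$\int_{V_i}w_i\,(\eta-t_i)\,d\sigma\le0,\quad\text{with equality if }t_i>0.\tag{11}$$
*On $V_i$ we have*
$$\|x-y_i\|^2=(\|v\|^2+t_i^2)(1+O(h^2)).\tag{12}$$
*If $(k,p)\ne(2,1)$, then $t_i=(\tau_i+o(h^2))_+$, where*
$$\tau_i=\frac1{2W_i}\int_{V_i}\|v\|^{p-2}\,v'S(q_i)v\,d\sigma,\qquad W_i=\int_{V_i}\|v\|^{p-2}\,d\sigma.$$

*Proof.* The vector $y_i-q_i$ is normal to $F$. If it were a negative multiple of $N(q_i)$, a point of $F$ below $y_i$ would dominate $q_i$. So $y_i$ lies on the ray $q_i+tN(q_i)$, $t\ge0$. This ray is contained in $Z$, and minimality of $J_i$ along it gives (11).

Equation (12) follows from $\|x-y_i\|^2=\|v\|^2+t_i^2+\eta(\eta-2t_i)$, since $\eta=O(\|v\|^2)$ and $t_i=O(h^2)$.

If $(k,p)\ne(2,1)$, then $d+p>2$ and $\|v\|^{p-2}$ is locally integrable. By (10), $W_i$ has exact order $h^{d+p-2}$. Rescaling by $h$ and dominated convergence give
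$$\int_{V_i}\big|w_i-\|v\|^{p-2}\big|\,d\sigma=o(h^{d+p-2}),$$
because $t_i/h\to0$. Now (11) says that $t_i=\big(\int w_i\eta\,d\sigma/\int w_i\,d\sigma\big)_+$, and (7) finishes the proof. □

**Theorem 3.** *Let $F$ be a smooth front, let $(k,p)\ne(2,1)$, and let $U\subset F$ be nonempty and relatively open. There is $c>0$ such that, for large $m$, every $\Delta_p$-optimal archive has the following properties.*

(a) *If $S$ is positive definite throughout $F$, then $t_i\ge cm^{-2/(k-1)}$ for all $i$. In particular, $Y\cap F=\emptyset$.*

(b) *If $\kappa>0$ on $U$, then at least $cm$ points satisfy $q_i\in U$ and $t_i\ge cm^{-2/(k-1)}$. Hence $\mathsf{GD}_p=\Theta(m^{-2/(k-1)})$.*

(c) *If $\kappa<0$ on $U$, then at least $cm$ archive points lie in $U$.*

*Proof.* (a) The direction $N(q_i)$ is feasible at $y_i$ even if $q_i\notin F^\circ$. So (1) gives $\int_{V_i}w_i\eta\,d\sigma\le t_i\int_{V_i}w_i\,d\sigma$. By (7) and (10), the left side is at least $ch^{d+p}$. The integral on the right is at most $Ch^{d+p-2}$.

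(b), (c) Take a continuous function $0\le\chi\le1$, not identically zero, with compact support in $U\cap F^\circ$. Lemma 8 with $G=\chi\,(S-\kappa I)$ gives
$$2\sum_i\chi(q_i)W_i\tau_i=\sum_i\chi(q_i)\kappa(q_i)\int_{V_i}\|v\|^p\,d\sigma+o(h^p).$$
By (10), each fixed nonempty open part of $F$ contains at least $cm$ of the $q_i$, and each integral on the right is at least $ch^{d+p}$. In case (b) the right side is therefore at least $ch^p$.

Since $W_i\le Ch^{d+p-2}$ and $|\tau_i|\le Ch^2$, at least $cm$ indices with $\chi(q_i)>0$ satisfy $\tau_i\ge ch^2$. In case (c) the same argument gives $cm$ such indices with $\tau_i\le-ch^2$. Lemma 9 yields both claims. □

### 5.3 Leading Constants for Two and Three Objectives

**Theorem 4.** *Let $F$ be a smooth front with $k=2$, and let $m\to\infty$. Every cell of a $\Delta_p$-optimal archive has length $L/m+O(m^{-2})$, and $q_i$ lies within $O(m^{-2})$ of its midpoint. Uniformly in $i$,*
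$$t_i=\Big(\frac{p-1}{8(p+1)}\,\kappa(q_i)_++o(1)\Big)\frac{L^2}{m^2}\quad(p>1),\qquad t_i=\Big(\frac{\kappa(q_i)_+}{16}+o(1)\Big)\frac{L^2}{m^2\ln m}\quad(p=1).$$

*Proof.* First, $q_i$ is not an endpoint of $F$. Otherwise the inward tangent $T$ satisfies $T'(x-q_i)>0$ on $V_i\setminus\{q_i\}$, while $T'(y_i-q_i)\le0$. If $y_i\notin F$, this contradicts (3). If $y_i=q_i$, moving along $F$ lowers $J_i$.

Measure arc length $s$ from $q_i$. By Lemma 5, $V_i=[-\alpha_i,\beta_i]$, and $v=s(1+O(h^2))$ there. The parallel curve $q+t_iN(q)$ lies in $Z$ and has nonzero velocity parallel to the tangent of $F$. So (1) gives $\int w_iv\,ds=0$. Using (12) and integrating, we find
$$(\beta_i^2+t_i^2)^{p/2}-(\alpha_i^2+t_i^2)^{p/2}=O(h^{p+2}).$$
As $\alpha_i+\beta_i\ge ch$, both terms have exact order $h^p$, and $\beta_i-\alpha_i=O(h^3)$.

At the common endpoint of two cells the distances to both archive points agree. By (12), $\alpha_{i+1}-\beta_i=O(h^3)$. Summing at most $2m=2L/h$ such errors shows that all $\alpha_i,\beta_i$ agree up to $O(h^2)$. Their sum is $L$, so each equals $h/2+O(h^2)$.

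For $p>1$, Lemma 9 gives the claim, since
$$\frac{\int_0^{h/2}s^p\,ds}{2\int_0^{h/2}s^{p-2}\,ds}=\frac{p-1}{8(p+1)}\,h^2.$$

For $p=1$, (7) and (12) give $\int w_i\eta\,ds=\kappa(q_i)h^2/8+o(h^2)$. If $t_i=0$, then (11) shows $\kappa(q_i)_+=o(1)$, as claimed. If $t_i>0$, then $\int w_i\,ds=(2+o(1))\ln(h/t_i)$, and (11) becomes
$$t_i\ln(h/t_i)=\kappa(q_i)h^2/16+o(h^2).$$
For $h^2/\ln^2m\le t_i\le Ch^2$ we have $\ln(h/t_i)=(1+o(1))\ln m$. For smaller $t_i$, both $t_i\ln(h/t_i)$ and $t_i\ln m$ are $o(h^2)$. In either case $t_i\ln m=\kappa(q_i)h^2/16+o(h^2)$. The left side is nonnegative, so $\kappa$ may be replaced by $\kappa_+$. □

For the quarter circle this gives $m^2\,\mathsf{GD}_2\to\pi^2/96=0.102808\ldots$, in agreement with Table 1 of [4].

**Theorem 5.** *Let $F$ be a smooth front with $k=3$, let $p\ge1$, and let $m\to\infty$. All but $o(m)$ points of a $\Delta_p$-optimal archive satisfy*
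$$t_i=\Big(\frac{M_p}{2M_{p-2}}\,\kappa(q_i)+o(1)\Big)_+\,\frac Am.$$
*Moreover,*
$$m\,\mathsf{GD}_p\longrightarrow\frac{A\,M_p}{2M_{p-2}}\Big(\frac1A\int_F\kappa_+^p\,d\sigma\Big)^{1/p}.$$

*Proof.* We first show that almost all cells are nearly regular hexagons, as in the intrinsic setting of [13].

Divide the parameter plane into squares of side $\sqrt h$. Call $i$ *regular* if $\varphi^{-1}(q_i)$ lies in a square contained in $\Omega$, at distance at least $C_1h$ from its boundary, where $C_1$ is a large constant. Since the $q_i$ are $ch$-separated, only $O(m\sqrt h)$ indices are not regular.

For each square in $\Omega$, project its image orthogonally to the tangent plane at one of its points. This map $\Pi$ changes distances and areas by a factor $1+O(h)$. Form the planar Voronoi diagram of the points $\Pi q_j$ belonging to the square.

By Lemma 7 and the choice of $C_1$, the planar cell of a regular index $i$ lies between discs of radii $ch$ and $Ch$ about $\Pi q_i$, and it has a bounded number of sides. For $x$ and $q_j$ within $O(h)$ of $q_i$ we have
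$$\|x-y_j\|=\|\Pi x-\Pi q_j\|+O(h^2).$$
So $\Pi V_i$ and the planar cell differ only within $O(h^2)$ of boundedly many bisectors, on a set of area $O(h^3)$.

Let $P_i$ be the planar cell, translated by $-\Pi q_i$ and scaled by $1/h$, and let $n_i$ be its number of sides. Summing over regular indices gives
$$\sum|P_i|=m+o(m),\qquad\sum\int_{P_i}\|v\|^p\,dv\le M_p\,m+o(m),\qquad\sum n_i\le6m.$$
These follow, respectively, from $A=mh^2$, from Lemma 8 with $Q_{2,p}=M_p$, and from Euler's formula for each diagram. Hence $\sum\delta(P_i)=o(m)$ in the notation of Lemma 3.

The $P_i$ belong to a family of polygons that is compact in the Hausdorff metric. On it $\delta$ is lower semicontinuous, nonnegative, and zero only at rotations of $H$. Thus all but $o(m)$ of the $P_i$ are within $o(1)$ of a rotation of $H$.

By its sixfold symmetry, every rotation of $H$ satisfies
$$\int_H\|v\|^{p-2}\,v'Sv\,dv=\tfrac12(\operatorname{tr}S)\,M_p.$$
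The plane of projection and the tangent plane at $q_i$ enclose an angle $O(\sqrt h)$, and $\|v\|^{p-2}$ is locally integrable. So for these indices
$$\tau_i=\Big(\frac{M_p}{2M_{p-2}}\,\kappa(q_i)+o(1)\Big)h^2,$$
and Lemma 9 gives the first claim.

The same indices satisfy $\sigma(V_i)=(1+o(1))A/m$, while the remaining $o(m)$ indices satisfy $t_i\le C/m$ and $\sigma(V_i)\le C/m$. The second claim follows by convergence of Riemann sums. □

For the convex octant of the unit sphere we have $A=\pi/2$ and $\kappa=1$. With $M_2=5/(18\sqrt3)$ and $M_0=1$ this gives $m\,\mathsf{GD}_2\to5\pi/(72\sqrt3)\approx0.126$.

### 5.4 Small Archives for Three Objectives

Theorem 1 does not extend to three objectives.

**Proposition 1.** *For every $p\ge1$ there is a smooth front with $k=3$ for which no $\mathsf{IGD}_p$-optimal archive of size $m=2$ is $\Delta_p$-optimal.*

*Proof.* Let $\Gamma$ be the arc $\psi(\omega)=(1-\cos\omega,1-\sin\omega,0)'$, $\pi/6\le\omega\le\pi/3$. Put $x_0=\psi(\pi/6)$ and $e=(-1,-1,1)'$. For small $\varepsilon>0$, choose a smooth width $b(\omega)\in[\varepsilon^{5/2},\varepsilon]$ that equals $\varepsilon$ for $\omega\le\pi/6+\varepsilon$ and $\varepsilon^{5/2}$ for $\omega\ge\pi/6+2\varepsilon$. Define
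$$\varphi(\omega,\tau)=\psi(\omega)+\tau\,b(\omega)\,e,\qquad0\le\tau\le1.$$
On the image, $(1-x_1-x_3)^2+(1-x_2-x_3)^2=1$ with both brackets positive. So no point dominates another, and the image is a smooth front. It consists of a thin strip and a patch near $x_0$ of diameter $O(\varepsilon)$ and area $\Theta(\varepsilon^2)$.

Let
$$K(y)=\int_{\pi/6}^{\pi/3}\min\big(\|\psi-x_0\|,\|\psi-y\|\big)^p\,\Big\|\frac{d\psi}{d\omega}\times e\Big\|\,d\omega.$$
A minimizer of $K$ on $\Gamma$ differs from $x_0$. Moving it along the normal $(\cos\omega,\sin\omega,0)'$ lowers $K$, as in Corollary 1. Hence there is $z\in\Gamma+[0,\infty)^3\subset Z$, independent of $\varepsilon$, with $K(z)<\min_\Gamma K$.

As $\varepsilon\to0$, we have $E(\{x_0,z\})=\varepsilon^{5/2}(K(z)+o(1))$, since the patch contributes $O(\varepsilon^{2+p})$. An $\mathsf{IGD}_p$-optimal archive $\{y_1,y_2\}$ must therefore have a point, say $y_1$, that tends to $x_0$. Otherwise the patch alone would cost $c\varepsilon^2$.

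The strip then costs $\varepsilon^{5/2}(K(y_2)+o(1))$, so $K(y_2)\le K(z)+o(1)$. Thus $y_2$ stays a fixed distance from $\Gamma$, and $\mathsf{GD}_p\ge c$. In contrast, two points of the front that include $x_0$ have $\Delta_p^p=O(\varepsilon^{1/2})$. □

## 6 Conclusions

When dominated points are attainable, minimizing $\Delta_p$ on a connected bi-objective front is the same as minimizing $\mathsf{IGD}_p$, for every archive size and every $p\ge1$. The empty intersection found in [4] for the quarter circle occurs on every strictly convex front of this kind.

On smooth fronts with more objectives the identity persists for large archives, and positive mean curvature suffices to push points off the front. The resulting deviation has order $m^{-2/(k-1)}$. It is asymptotically negligible against the indicator value, but it decays more slowly as objectives are added.

We have not determined the leading constant of $\mathsf{GD}_p$ for $k\ge4$, where our method would need the shapes of optimal quantizer cells. Explicit bounds on $m_0$ and the treatment of disconnected fronts also remain open.

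## References

1. Auger, A., Bader, J., Brockhoff, D., Zitzler, E.: Theory of the hypervolume indicator: optimal μ-distributions and the choice of the reference point. In: FOGA 2009, pp. 87–102. ACM (2009)
2. Schütze, O., Esquivel, X., Lara, A., Coello Coello, C.A.: Using the averaged Hausdorff distance as a performance measure in evolutionary multiobjective optimization. IEEE Trans. Evol. Comput. **16**(4), 504–522 (2012)
3. Rudolph, G., Schütze, O., Grimme, C., Domínguez-Medina, C., Trautmann, H.: Optimal averaged Hausdorff archives for bi-objective problems: theoretical and numerical results. Comput. Optim. Appl. **64**(2), 589–618 (2016)
4. Rudolph, G., Schütze, O., Trautmann, H.: On the closest averaged Hausdorff archive for a circularly convex Pareto front. In: EvoApplications 2016, Part II. LNCS, vol. 9598, pp. 42–55. Springer (2016)
5. Graf, S., Luschgy, H.: Foundations of Quantization for Probability Distributions. Lecture Notes in Mathematics, vol. 1730. Springer (2000)
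6. Rosenblatt, J., Roychowdhury, M.K.: Uniform distributions on curves and quantization. arXiv:1809.08364
7. Dupin, N., Nielsen, F., Talbi, E.-G.: Planar p-center problems are solvable in polynomial time when clustering a Pareto front. arXiv:1908.09648
8. Dupin, N., Nielsen, F., Talbi, E.-G.: k-medoids and p-median clustering are solvable in polynomial time for a 2d Pareto front. arXiv:1806.02098
9. Gruber, P.M.: Optimum quantization and its applications. Adv. Math. **186**, 456–497 (2004)
10. Kloeckner, B.: Approximation by finitely supported measures. ESAIM Control Optim. Calc. Var. **18**, 343–359 (2012). arXiv:1003.1035
11. Aydin, A.D.: Asymptotics of the quantization problem on metric measure spaces. arXiv:2503.18779
12. Fejes Tóth, L.: Lagerungen in der Ebene, auf der Kugel und im Raum, 2nd edn. Springer (1972)
13. Gruber, P.M.: Optimal configurations of finite sets in Riemannian 2-manifolds. Geom. Dedicata **84**, 271–320 (2001)
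14. Federer, H.: Curvature measures. Trans. Amer. Math. Soc. **93**, 418–491 (1959)
15. Zamir, R., Feder, M.: On lattice quantization noise. IEEE Trans. Inf. Theory **42**(4), 1152–1159 (1996)
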